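# Linear Bundle Neural Networks of square-root width: constructions and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle Neural Networks (BuNNs) propagate features with the heat kernel of a learned flat vector bundle. Their universality theorem rests on one layer of width $2cn$ that computes any linear map on $n$ nodes with $c$ features each. We ask how far this width can be reduced, assuming injective positional encodings and exact heat kernels, and not counting the network that outputs the bundle.

Two linear layers of width $O(c\sqrt n)$ compute every linear map in three settings: connected bounded-degree graphs with generic edge and self-loop weights, unweighted paths, and almost all unweighted graphs. No fixed depth improves this order on any graph, and unweighted binary trees need nearly linear width.

On paths we also determine the cost. For $16c\sqrt n\le w\le cn$ and $\rho=cn/w$, two linear layers of width $w$ need, in the worst case over unit-norm targets, a product of weight norms $(n\rho^\rho)^{\Theta(1)}$. A lower bound exponential in $\rho$ persists for nonlinear networks of any fixed depth.

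## 1 Introduction

A message passing layer of width $w$ sends $w$ numbers along each edge. A small cut therefore forces a network to be deep or wide (Loukas, 2020), which is one form of over-squashing (Alon & Yahav, 2021). Bamberger et al. (2025) introduced BuNNs, which replace message passing by heat diffusion. The central step of their universality result (Theorem 5.3 there) is a linear layer of width $2c\sum_{\mathsf G}|\mathsf V_{\mathsf G}|$ that computes any linear feature transformation on a finite family of graphs.

That construction gives each node private channels, and uses only the fact that the entries of the heat kernel are nonzero. But the heat kernel can have large *rank* across a single edge, so many nodes can share a channel and still be told apart. One layer cannot exploit this to compute all linear maps. We show that two layers can: the bundle maps at the intermediate nodes separate the superposed signals and apply the target map at the same time.

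Our **contributions** are as follows.

- We reduce linear universality of two layers to a rank condition on products of heat kernels (Section 3).
- We bound how much a deep nonlinear BuNN with bounded weights can move across a cut (Section 4).
- With injective positional encodings, we obtain linear universality at the optimal width $\Theta(c\sqrt n)$ in the three settings of the abstract. For generic weights and bounded degree, we also find the optimal trade-off between width and bundle dimension (Section 5).
- For two linear layers on a path, we match upper and lower bounds on the required weights, up to a constant in the exponent (Section 5).

## 2 Background

**Graphs.** Let $\mathsf G=(\mathsf V,\mathsf E)$ be connected, with $n\ge2$ nodes and symmetric nonnegative adjacency matrix $\mathbf A$. A *weighting* assigns a positive value to every edge and to a self-loop at every node. An *unweighted* graph has unit edges and no loops. Put
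$$d_v=\sum_u\mathbf A_{uv},\qquad \mathcal L=\mathbf I-\mathbf D^{-1}\mathbf A,\qquad \mathcal H_t=e^{-t\mathcal L}\quad(t>0),$$
where $\mathbf D=\operatorname{diag}(d_v)$. The matrix $\mathcal H_t$ is stochastic and has positive entries. We write $M[T,S]$ for the submatrix with row nodes $T$ and column nodes $S$, and $\|M\|$ for the Euclidean operator norm.

**BuNN layers.** A linear BuNN layer, with its encoder $\mathbf E$ and decoder $\mathbf R$, is
$$\mathbf y_u=\mathbf R\,\mathbf O_u^T\sum_v\mathcal H_t(u,v)\,\mathbf W\mathbf O_v\mathbf E\,\mathbf x_v,\qquad \mathbf O_v\in O(w).\tag{1}$$
See Lemmas 3.1 and 4.3 of Bamberger et al. (2025). We use three measures of size.

- The *width* is $w$, maximized over the layers.
- The *bundle dimension* is at most $d$ if, in each layer, the $\mathbf O_v$ are block diagonal with common blocks of size at most $d$.
- The *gain* $\Lambda$ is the product of $\|\mathbf R\|\|\mathbf W\|\|\mathbf E\|$ over the layers.

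**Positional encodings.** The maps $\mathbf O_v$ are produced by an MLP $\phi$ from injective positional encodings. An MLP can interpolate any finite table, so we choose the $\mathbf O_v$ freely, as the original universality proof does. The size of $\phi$ is not counted in the width. A class of networks is *linearly universal* on $\mathsf G$ if it contains every linear map $M:\mathbb R^{nc}\to\mathbb R^{nc}$.

## 3 Two-layer message diffusion

**The model.** Two layers of the form (1), with times $t$ and then $s$, compute a matrix with $c\times c$ blocks
$$F[u,v]=\sum_{z\in\mathsf V}\mathcal H_s(u,z)\,\mathcal H_t(z,v)\;Q_uC_zP_v.\tag{2}$$
Here $P_v$ is $w\times c$, $C_z$ is $w\times w$, $Q_u$ is $c\times w$, and $\|Q_u\|\|C_z\|\|P_v\|\le\Lambda$.

The matrices $C_z$ have $nw^2$ entries in total, which equals the number of entries of $M$ when $w=c\sqrt n$. The following condition lets us use them.

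**Definition 3.1.** Two partitions $\mathcal S,\mathcal T$ of $\mathsf V$ are *resolving* at times $(t,s)$ if, for all $S\in\mathcal S$ and $T\in\mathcal T$, the map
$$\Phi_{S,T}:\mathbb R^{\mathsf V}\to\mathbb R^{T\times S},\qquad \alpha\mapsto\mathcal H_s[T,\mathsf V]\operatorname{diag}(\alpha)\,\mathcal H_t[\mathsf V,S]$$
is onto. They are *$\kappa$-resolving* if each $\Phi_{S,T}$ has a linear right inverse of norm at most $\kappa$ for the entrywise maximum norms.

**Lemma 3.2.** *Suppose $\mathcal S,\mathcal T$ are $\kappa$-resolving and have at most $a_1$ and $a_2$ classes. Then every linear $M$ is computed by a two-layer linear BuNN with width at most $3c(a_1+a_2)$, bundle dimension at most $3ca_2$, and gain at most $4(a_1+a_2)\kappa\|M\|$.*

**Link to relay networks.** The intermediate nodes act as amplify-and-forward relays. Choosing relay coefficients to cancel interference is a known technique in wireless communication (Rankov & Wittneben, 2007). Here the channel matrices are heat kernels of one graph, and the work lies in proving that the system is solvable and bounding its solution.

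**Comparison with other universality results.** Node-variant graph filters implement linear maps through repeated local exchanges (Segarra et al., 2017), so they need at least as many rounds as the diameter. The pair-state construction of Maruyama (2026) stores at every site a state for every other site. Its width, like that of Bamberger et al. (2025), is at least linear in $n$. We know of no earlier BuNN construction that is linearly universal at sublinear width.

**Comparison with work on over-squashing.** Bamberger et al. (2025) and Ribeiro et al. (2026) study flat bundles through the Jacobian between two nodes. We instead ask how many dimensions can travel at once.

| Graph | One layer | Two layers |
|---|---|---|
| Bounded degree, generic weighting | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Unweighted path | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Almost every unweighted graph | $\Theta(n)$ | $\Theta(\sqrt n)$ |
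| Unweighted complete binary tree | $\Theta(n)$ | $\Omega(n/\log n)$ |

*Table 1: Least width for linear universality when $c=1$.*

## 4 Over-squashing at bounded gain

In this section only, we allow a more general, nonlinear layer. It applies a Lipschitz map $f_v$ at each node, diffuses at most $w$ of the resulting channels for some time, leaves the other channels unchanged, and applies a Lipschitz map $g_v$ at each node. The gain is the product of $\max_v\operatorname{Lip}(f_v)\cdot\max_v\operatorname{Lip}(g_v)$ over the layers. This covers (1) with biases, Lipschitz activations and skip connections. Signals are measured by $\|\mathbf X\|_{\mathbf D}^2=\sum_vd_v\|\mathbf x_v\|^2$.

Let $\mathcal E_m$ be the least uniform error in approximating $e^{-x}$ on $[0,\infty)$ by a ratio of real polynomials of degree at most $m$. Aptekarev (2002) proved that $\mathcal E_m\sim2\,(9.289\ldots)^{-m-1/2}$.

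**Theorem 4.1.** *Let $\mathsf V=V_1\sqcup V_2$ with $k$ edges between the parts, and let $m\ge0$. Let $F$ have $L$ layers as above and gain $\Lambda$. Let $\mathcal U$ be a space of signals supported on $V_1$ with $\dim\mathcal U>Lwkm$. Let $M$ be linear, with $\|(M\mathbf X)|_{V_2}\|_{\mathbf D}\ge\|\mathbf X\|_{\mathbf D}$ on $\mathcal U$. If $\|F(\mathbf X)-M\mathbf X\|_{\mathbf D}\le\frac12$ for all unit $\mathbf X\in\mathcal U$, then*
$$\Lambda\ge\frac1{2L\,\mathcal E_m}.$$

For example, reversing a signal on the unweighted path with $w\ge c$ requires
$$\log\Lambda\ge\frac{cn}{2Lw}\log 9.28-\log L-O(1),$$
whatever the diffusion times. Diffusion can thus exceed the $w$ numbers per edge of message passing, but only by a factor logarithmic in $L\Lambda$.

## 5 Expressivity at small width

**Negative results.** We first record what no linear BuNN can do, even with unbounded gain and times that depend on the target.

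**Proposition 5.1.** *Suppose that $L$-layer linear BuNNs of width at most $w$ and bundle dimension at most $d\le w$ are linearly universal on $\mathsf G$.*

1. *If $L=1$, then $w\ge cn$.*
2. *For every $L$, we have $Lw(nd+4w)\ge c^2n^2$. In particular $w\ge c\sqrt{n/(3L)}$.*
3. *If $\mathsf G$ is an unweighted complete binary tree, then $w\ge c(n-1)/(2L\log_2n)$.*

**Universality at square-root width.** Two layers attain the order of the second bound. The obstruction in the third disappears under almost every perturbation of the edge and self-loop weights.

**Theorem 5.2.** *Two-layer linear BuNNs with fixed times $(t,s)$ are linearly universal in each of the following cases.*

1. *$\mathsf G$ has a spanning tree of maximum degree $\Delta$, and the weighting and times lie outside a set of measure zero. For any integer $1\le b\le n$, bundle dimension $3c\Delta b$ and width $3c(\lceil n/b\rceil+\Delta b)$ suffice. In particular, width $12c\sqrt{\Delta n}$ suffices.*
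2. *$\mathsf G$ is an unweighted path. Width $O(c\sqrt n)$ suffices for almost all $(t,s)$.*
3. *$\mathsf G$ is a uniformly random unweighted graph on $n$ nodes. With probability $1-e^{-\Omega(n)}$, width $O(c\sqrt n)$ suffices for almost all $(t,s)$.*

Fix $c$ and $\Delta$ in case 1, and let $d$ range between a large constant and $\sqrt n$. Together with Proposition 5.1, the theorem shows that the least width at bundle dimension $d$ is $\Theta(n/d)$. Bamberger et al. (2025, Appendix E) saw no clear empirical benefit from bundles of dimension above two. For linear universality, larger bundles are necessary to obtain sublinear width.

The construction also applies to finite families of such graphs. After padding to a common size and scale, only the bundle maps depend on the graph and the target. The width is then governed by the largest graph, rather than by the total number of nodes.

**The cost of small width.** On paths we determine the required gain at every width in the relevant range.

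**Theorem 5.3.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\mathsf G$ be the unweighted path, let $16c\sqrt n\le w\le cn$, and put $\rho=cn/w$. Consider two-layer linear BuNNs of width at most $w$.*

1. *Every $M$ with $\|M\|\le1$ is computed exactly with $\log\Lambda=O(\rho\log\rho+\log n)$, at times that do not depend on $M$.*
2. *If every $M$ with $\|M\|\le1$ is within $\varepsilon$ in operator norm of such a network of gain at most $\Lambda$, then $\log\Lambda=\Omega(\rho\log\rho+\log n)$. Here the times may depend on $M$.*

*All implied constants are absolute.*

The lower bound exceeds the cut bound of Section 4 by a factor $\log\rho$. If both times are long, the intermediate nodes are blurred together and too few of their parameters matter. If one time is short, each output or input interacts only with a short interval, and a short interval exchanges few dimensions with distant nodes. As a consequence, the least two-layer width compatible with polynomial gain is $\Theta(cn\log\log n/\log n)$.

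## 6 Conclusion

A second layer reduces the width needed for linear universality from order $n$ to order $\sqrt n$ on paths, on almost all graphs, and on generically weighted graphs of bounded degree. Further layers, if their number is fixed, cannot reduce this order. The reduction needs bundles of large dimension, and on paths it needs gain $\exp(\Theta(\sqrt n\log n))$ at depth two.

## A Limitations and future work

Our upper bounds concern linear targets. We do not claim that width $O(c\sqrt n)$ suffices for all continuous targets. The constructions use exact heat kernels, and they save channels but not parameters, since the target is stored in $\phi$. Theorem 5.2 gives no bound on the gain in cases 1 and 3.

We leave open the optimal dependence on $\Delta$, a classification of the unweighted graphs that admit square-root width, and whether more layers remove the factor $\log\rho$ in Theorem 5.3.

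## B Proofs

### B.1 Two-layer diffusion: proof of Lemma 3.2

**Realizing node-wise matrices.** Let $X_v\in\mathbb R^{p\times p_1}$ and $Y_v\in\mathbb R^{p_2\times p}$ have norm at most $1$. Then $K_v=[X_v,\ Y_v^T]/\sqrt2$ has norm at most $1$. Its dilation (Halmos, 1950)
$$\mathbf O_v=\begin{pmatrix}K_v&(I-K_vK_v^T)^{1/2}\\(I-K_v^TK_v)^{1/2}&-K_v^T\end{pmatrix}$$
is orthogonal of size $p+p_1+p_2$. Let $\mathbf E$ embed into the first $p_1$ coordinates, let $\mathbf R$ read the next $p_2$, and let $\mathbf W$ be twice the projection onto the first $p$. Then $\mathbf R\mathbf O_u^T\mathbf W\mathbf O_v\mathbf E=Y_uX_v$. Hence
$$\mathbf y_u=Y_u\sum_v\mathcal H_t(u,v)X_v\mathbf x_v\tag{3}$$
is a BuNN layer of gain $2$. A larger common bound on $\|X_v\|$ can be absorbed into $\mathbf W$.

**Solving for the middle matrices.** Let $j(v)$ index the class of $v$ in $\mathcal S$, and let $i(u)$ index the class of $u$ in $\mathcal T$. Apply the right inverse of $\Phi_{S_j,T_i}$ to each of the $c^2$ coordinates of the blocks of $M[T_i,S_j]$. This gives $c\times c$ matrices $C_z^{ij}$ with
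$$M[u,v]=\sum_z\mathcal H_s(u,z)\mathcal H_t(z,v)\,C_z^{i(u)j(v)}.\tag{4}$$
Each $C_z^{ij}$ is a combination of blocks of $M$ whose coefficients have absolute sum at most $\kappa$. Thus $\|C_z^{ij}\|\le\kappa\|M\|$.

**Assembling the network.** Split the indices $j$ into $q=\lceil a_1/a_2\rceil$ batches of size $a_2$, padding with zeros, and put $p=ca_2$. View $\mathbb R^p$ as $a_2$ slots of size $c$. For each batch, use two layers of the form (3).

- In the first, $X_v$ places $\mathbf x_v$ in the slot of $j(v)$ if $j(v)$ is in the batch, and is zero otherwise. Take $Y_z=I_p$.
- In the second, $X_z=(C_z^{ij})$ with $j$ ranging over the batch, so $\|X_z\|\le a_2\kappa\|M\|$. The map $Y_u$ reads slot $i(u)$.

Both layers have size $2p+c\le3ca_2$. Run the batches as parallel bundles. The first encoder copies the input and the last decoder adds the outputs, and each has norm $\sqrt q$. By (4) the network computes $M$. Its width is at most $3cqa_2$, its gain is at most $4qa_2\kappa\|M\|$, and $qa_2\le a_1+a_2$. ∎

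### B.2 Over-squashing: proof of Theorem 4.1

We combine two known devices: rational approximation for off-diagonal blocks (Kressner & Šušnjara, 2016; Casulli et al., 2024) and the antipodal argument for nonlinear widths (DeVore et al., 1989).

**One diffusion step.** The operator $\mathcal L$ is self-adjoint and positive semidefinite for $\|\cdot\|_{\mathbf D}$. Let $p/q$, in lowest terms, attain $\mathcal E_m$. Let $\mathcal K_0$ consist of the scalar signals $y$ for which $y,\mathcal Ly,\dots,\mathcal L^my$ are all supported on $V_1$. Each successive power imposes at most $k$ conditions, so $\mathcal K_0$ has codimension at most $km$ in $\mathbb R^{V_1}$.

The matrix $q(t\mathcal L)$ is invertible. Hence $\mathcal K_t=q(t\mathcal L)\mathcal K_0\subseteq\mathbb R^{V_1}$ has the same codimension. Also $(p/q)(t\mathcal L)\mathcal K_t=p(t\mathcal L)\mathcal K_0\subseteq\mathbb R^{V_1}$. Therefore
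$$\|(\mathcal H_ty)|_{V_2}\|_{\mathbf D}\le\mathcal E_m\|y\|_{\mathbf D}\qquad(y\in\mathcal K_t).\tag{5}$$

**Two inputs that look alike.** For a unit $\mathbf X\in\mathcal U$, record every channel just before it is diffused, restricted to $V_1$ and taken modulo that layer's $\mathcal K_t$. This is a continuous map into a space of dimension at most $Lwkm$. By the Borsuk–Ulam theorem, some $\mathbf X$ and $-\mathbf X$ have the same record.

Let $\delta_\ell$ be the distance between these two runs after layer $\ell$, let $\beta_\ell$ be the distance between their restrictions to $V_2$, and let $\Lambda_\ell$ be the gain of that layer. Diffusion is a contraction, so (5) gives
$$\delta_\ell\le\Lambda_\ell\delta_{\ell-1},\qquad\beta_\ell\le\Lambda_\ell(\beta_{\ell-1}+\mathcal E_m\delta_{\ell-1}).$$
Since $\delta_0=2$ and $\beta_0=0$, we obtain $\beta_L\le2L\Lambda\mathcal E_m$. The hypotheses on $M$ and $F$ give $\beta_L\ge2-\frac12-\frac12=1$. ∎

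### B.3 Negative results: proof of Proposition 5.1

1. One layer has blocks $\mathcal H_t(u,v)Q_uP_v$. If it computes the identity, positivity of $\mathcal H_t$ forces the matrix $(Q_uP_v)_{u,v}$ to be block diagonal and invertible. This matrix has size $cn$ and rank at most $w$.

2. Computing the identity requires $w\ge c$. The network depends smoothly on the following parameters: $Ln$ bundle maps, each on a manifold of dimension at most $wd$; the $L$ times; and $2L+1$ shared matrices with at most $w^2$ entries each. The shared matrices are $\mathbf E_1$, $\mathbf R_L$, the $\mathbf W_\ell$, and the products $\mathbf E_{\ell+1}\mathbf R_\ell$. The total dimension is at most $Lw(nd+4w)$, and there are finitely many block structures. If this dimension is below $c^2n^2$, the computable matrices have measure zero. The last claim uses $d\le w$ and $n+4\le3n$.

3. Let $V_1$ be the left subtree and $V_2$ its complement. Two nodes of $V_1$ at the same depth are related by an automorphism fixing $V_2$. Hence $\mathcal H_t[V_2,V_1]$ has at most $\log_2n$ distinct columns, and the corresponding block of a layer has rank at most $w\log_2n$. These ranks are subadditive under composition, because
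$$(FF')[V_2,V_1]=F[V_2,V_1]F'[V_1,V_1]+F[V_2,V_2]F'[V_2,V_1].$$
Some targets have rank $c(n-1)/2$ in this block. ∎

### B.4 Square-root width: proof of Theorem 5.2

The minors of $\mathcal H_t$ and of $\Phi_{S,T}$ are real analytic in the times and weights, on the convex open set where all degrees are positive. A minor that is nonzero at one point is therefore nonzero almost everywhere. So it suffices to find, for each pair $(S,T)$, one point at which $\Phi_{S,T}$ is onto.

We need the following lemma. A related statement for individual eigenvector entries appears in Monfared & Shader (2016).

**Lemma B.1.** *On a tree, for almost every weighting and time $t$, every square submatrix of $\mathcal H_t$ is invertible.*

*Proof.* Fix node sets $Z,S$ of equal size. Let $\mathcal J$ be the space of complex symmetric matrices supported on the diagonal and the tree edges. We first show that $\det e^{-J}[Z,S]$ does not vanish identically on $\mathcal J$.

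Take a real diagonal $J_0$ whose entries have distinct subset sums. Near $J_0$ the spectral projectors $\Pi_v(J)$ are holomorphic, with $\Pi_v(J_0)=e_ve_v^T$. They continue analytically along every path in $\mathcal J$ on which the spectrum stays simple.

For an edge $uv$, conjugate $J_0$ by rotations of the $(u,v)$-plane through angles from $0$ to $\pi/2$. Then return to $J_0$ through complex diagonal matrices with distinct entries. This loop stays in $\mathcal J$, exchanges the germs $\Pi_u$ and $\Pi_v$, and fixes the others. The tree is connected, so such loops generate all permutations.

For $|K|=|Z|$, put $f_K=\det\big(\sum_{v\in K}\Pi_v\big)[Z,Z]$. We have $f_Z(J_0)=1$, and $f_Z$ is an analytic continuation of $f_S$. Hence $f_S$ is a nonzero germ.

Choose a real $J$ close to $J_0$ with $f_S(J)\neq0$. Write $J=U\operatorname{diag}(\lambda)U^T$ with $U$ orthogonal and close to $I$. Then $(\det U[Z,S])^2=f_S(J)\ne0$ and $\det U[S,S]\neq0$. By the Cauchy–Binet formula,
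$$\det e^{-\tau J}[Z,S]=\sum_{|K|=|S|}e^{-\tau\sum_{v\in K}\lambda_v}\det U[Z,K]\det U[S,K].$$
The exponents are distinct and the term $K=S$ is nonzero. So the sum is nonzero for some $\tau$, as claimed.

By analyticity, $\det e^{-J}[Z,S]\ne0$ for some real $J\in\mathcal J$ whose edge entries are all negative. By the Perron–Frobenius theorem, $J\varphi=\lambda\varphi$ for some positive vector $\varphi$. Give each edge $uv$ the weight $-J_{uv}\varphi_u\varphi_v$. For large $t$, positive self-loops can be chosen so that $d_v=t\varphi_v^2$. Then
$$t\mathcal L=\operatorname{diag}(\varphi)^{-1}(J-\lambda I)\operatorname{diag}(\varphi),$$
so $\det\mathcal H_t[Z,S]\ne0$ at this point, and hence almost everywhere. There are finitely many pairs $(Z,S)$. ∎

**Case 1: choosing the partitions.** Set the weights of edges outside the spanning tree to zero. Fix the remaining weights and $t$ as in Lemma B.1.

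Partition the tree into connected pieces $Z_1,\dots,Z_q$ with between $b$ and $\Delta b$ nodes, as follows. Root the tree at a leaf and repeatedly remove a minimal descendant subtree with at least $b$ nodes. Each such subtree has at most $1+(\Delta-1)(b-1)$ nodes. Attach the fewer than $b$ leftover nodes to the last piece removed.

Let $\mathcal S$ have $\lceil n/b\rceil$ classes of size at most $b$. Let $\mathcal T$ have at most $\Delta b$ classes, each meeting every piece at most once. Fix $S$ and $T$. Surjectivity for a larger $T$ implies it for $T$, so we may assume $T=\{u_1,\dots,u_q\}$ with $u_i\in Z_i$.

**Case 1: separating the pieces.** Contracting the pieces gives a tree. We can therefore choose numbers $\theta_i$ so that the function
$$\psi(z)=\theta_i+\operatorname{dist}(u_i,z)\qquad(z\in Z_i)$$
takes equal values at the two ends of every edge between pieces. Here distance counts tree edges. Along any other edge $\psi$ changes by at most $1$. Hence $\psi(z)\le\theta_i+\operatorname{dist}(u_i,z)-1$ for $z\notin Z_i$.

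As $s\to0$, we have $\mathcal H_s(u,z)=s^{\operatorname{dist}(u,z)}(\mu_{uz}+O(s))$ with $\mu_{uz}>0$. Thus
$$s^{\theta_i-\psi(z)}\mathcal H_s(u_i,z)\longrightarrow\mu_{u_iz}\mathbf 1[z\in Z_i].$$
After rescaling its rows and columns, $\Phi_{S,T}$ therefore converges to
$$\alpha\mapsto\Big(\sum_{z\in Z_i}\mu_{u_iz}\,\alpha_z\,\mathcal H_t(z,v)\Big)_{i\le q,\ v\in S}.$$
This map is onto, because each $\mathcal H_t[Z_i,S]$ has rank $|S|$. So $\Phi_{S,T}$ is onto for small $s$, and Lemma 3.2 applies. Taking $b=\lceil\sqrt{n/\Delta}\rceil$ gives width at most $12c\sqrt{\Delta n}$.

**Case 2.** Section B.5 constructs resolving partitions of the path with $a_1+a_2\le5n/b$, for any integer $1\le b\le\sqrt n$. Take $b=\lfloor\sqrt n\rfloor$.

**Case 3.** The graph is connected with probability $1-e^{-\Omega(n)}$. Number its nodes and put $b=\lfloor\sqrt n/4\rfloor$. Let $\mathcal S$ consist of $\lceil n/b\rceil$ intervals of length at most $b$, and let $\mathcal T$ consist of the residue classes modulo $\lceil n/b\rceil$. Then $|S|,|T|\le b$ and $|S\cap T|\le1$.

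For $z\notin S\cup T$, consider the vectors $(\mathbf A_{uz}\mathbf A_{zv})_{(u,v)\in T\times S}$. They are independent for different $z$. Since $|S\cap T|\le1$, their coordinates are distinct multilinear monomials of degree at most two in independent fair bits. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the Boolean cube. So each new vector enlarges the span of the earlier ones with probability at least $1/4$, until the span is everything.

There are at least $n/2$ vectors, and the dimension is at most $n/16$. By the Chernoff bound and a union bound, they span $\mathbb R^{T\times S}$ for all pairs $(S,T)$ with probability $1-e^{-\Omega(n)}$. For these $z$,
$$t^{-2}\mathcal H_t(u,z)\mathcal H_t(z,v)\to\frac{\mathbf A_{uz}\mathbf A_{zv}}{d_ud_z}\qquad(t\to0).$$
Hence the partitions are resolving for small $t=s$, and Lemma 3.2 applies. ∎

### B.5 The construction on paths: proof of Theorem 5.3(1)

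**The kernel.** Label the nodes $0,\dots,N$ with $N=n-1$. Put $\vartheta_u=\pi u/N$ and $\lambda_k=1-\cos(\pi k/N)$. The symmetric kernel $h_t(u,v)=\mathcal H_t(u,v)/d_v$ is
$$h_t(u,v)=\frac1{2N}\sum_{k=0}^N\omega_ke^{-t\lambda_k}\cos(k\vartheta_u)\cos(k\vartheta_v),\tag{6}$$
where $\omega_0=\omega_N=1$ and $\omega_k=2$ otherwise.

Let $p_t$ be the law at time $t$ of the rate-one simple random walk on $\mathbb Z$. The walk on the path is its image under the folding map $\mathbb Z\to\{0,\dots,N\}$, which is $1$-Lipschitz. Thus
$$h_t(u,v)=\tfrac12\sum_{j\in\mathbb Z}\big(p_t(u-v-2jN)+p_t(u+v-2jN)\big).\tag{7}$$
The law $p_t$ is that of a difference of two independent Poisson variables with equal means. It is symmetric, and it is log-concave because convolution preserves log-concavity.

Fix an integer $1\le b\le\sqrt n$, and set $g=\lfloor n/b^2\rfloor$ and $t=N^2\log(32b)/b$. Call a set *separated* if its nodes are at mutual distance at least $g$.

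**Lemma B.2.** *Let $Z,S$ be separated, with $|S|\le|Z|=b$. The map $\beta\mapsto\beta^T\mathcal H_t[Z,S]$ has a right inverse of $\ell_\infty$ operator norm at most $\gamma=n(2b)^{O(b)}$.*

*Proof.* **Reducing high frequencies.** Let $Y$ be any set of $b$ nodes, and write
$$\prod_{u\in Y}(\zeta-e^{i\vartheta_u})(\zeta-e^{-i\vartheta_u})=\sum_{j=0}^{2b}\pi_j\zeta^{2b-j}.$$
The coefficients are real, with $\pi_0=1$, $\pi_j=\pi_{2b-j}$ and $|\pi_j|\le(2b)^j$. For $u\in Y$, substitute $\zeta=e^{i\vartheta_u}$, multiply by $\zeta^{m-2b}$ and take real parts. This gives $\sum_j\pi_j\cos((m-j)\vartheta_u)=0$.

For $m\ge b$, this identity expresses $\cos(m\vartheta)$ on $Y$ through the $\cos(k\vartheta)$ with $0\le k<m$. The coefficient of $\cos(k\vartheta)$ comes from $j=m\pm k$. Its modulus is at most $2(2b)^{m-k}$, since $2b-(m+k)\le m-k$. Iterate, and sum over the at most $2^{m-k}$ compositions of $m-k$. We obtain
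$$\cos(m\vartheta)=\sum_{k<b}X^Y_{km}\cos(k\vartheta)\ \text{ on }Y,\qquad|X^Y_{km}|\le(8b)^{m-k}.$$
If $|S|<b$, define $X^S$ using any superset of size $b$.

**Factoring the kernel.** Put $U_Y=(\cos k\vartheta_u)_{u\in Y,\,k<b}$. Split $\operatorname{diag}(\omega_ke^{-t\lambda_k})$ as $\Gamma_0\oplus\Gamma_1$, according to $k<b$ or $k\ge b$, and set $G_Y=\Gamma_0^{-1/2}X^Y\Gamma_1^{1/2}$. By (6),
$$2N\,h_t[Z,S]=U_Z\,\Gamma_0^{1/2}\,(I+G_ZG_S^T)\,\Gamma_0^{1/2}\,U_S^T.\tag{8}$$
For $k<b\le m\le N$, both $m+k$ and $2N-m-k$ are at least $b$, because $b\le n/2$. Hence
$$\lambda_m-\lambda_k=2\sin\frac{\pi(m+k)}{2N}\sin\frac{\pi(m-k)}{2N}\ge\frac{2b(m-k)}{N^2}.$$
By the choice of $t$, we get $|(G_Y)_{km}|\le\sqrt2\cdot4^{-(m-k)}$. So $\|G_Y\|_F^2\le2\sum_{j\ge1}j16^{-j}<\frac12$, and $\|(I+G_ZG_S^T)^{-1}\|\le2$. Also $\|\Gamma_0^{-1}\|\le e^{t\lambda_{b-1}}\le(32b)^{5b}$.

**Interpolating.** Distinct nodes of a separated set satisfy $|\cos\vartheta_u-\cos\vartheta_v|\ge2g^2/N^2$, and $N/g\le2b^2$. The Lagrange polynomials for the points $\cos\vartheta_u$ are therefore bounded by $(2b^2)^{2b}$ on $[-1,1]$. Their Chebyshev coefficients are at most twice this bound. These coefficients give an inverse of $U_Z$ and a right inverse of $U_S$, both of norm $(2b)^{O(b)}$. The lemma now follows from (8) and $d_v\in\{1,2\}$. ∎

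**Choosing the partitions.** Put $\ell=bg\le n/b$. Let $\mathcal S$ be the residue classes modulo $\lceil n/b\rceil$, and let $\mathcal T$ be the residue classes modulo $3\ell$. The classes of $\mathcal S$ are separated and have at most $b$ nodes, and $a_1+a_2\le5n/b$.

For each node $u$, let $Z_u$ be the progression of $b$ nodes with step $g$ that starts at $u$ and runs towards the farther end of the path. It fits, since $(b-1)g\le n/4\le N/2$. For distinct $u,u'$ in one class $T$, the sets $Z_u$ and $Z_{u'}$ are disjoint, and $Z_{u'}$ is at distance at least $2\ell$ from $u$.

**Choosing the second time.** Assume $\gamma\ge1$ and put $\eta=1/(8\ell\gamma)$. The ratio $p_s(\ell)/p_s(0)$ is continuous in $s$, with limits $0$ as $s\to0$ and $1$ as $s\to\infty$. Choose $s$ so that it equals $\eta$. Log-concavity gives $p_s(k+\ell)\le\eta\,p_s(k)$ for $k\ge0$. Summing geometric series yields
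$$p_s(\ell)\ge\frac\eta{4\ell},\qquad\sum_{|k|\ge2\ell}p_s(k)\le4\ell\eta\,p_s(\ell).$$
By folding, $\mathcal H_s(u,z)\ge p_s(\ell)$ for $z\in Z_u$, and $\sum_{|z-u|\ge2\ell}\mathcal H_s(u,z)\le4\ell\eta\,p_s(\ell)$.

**Inverting.** Let $Y\in\mathbb R^{T\times S}$ have entries of modulus at most $1$. For each $u\in T$, Lemma B.2 gives $\beta\in\mathbb R^{Z_u}$ with $\beta^T\mathcal H_t[Z_u,S]=Y[u,S]$ and $\|\beta\|_\infty\le\gamma$. Put $\alpha_z=\beta_z/\mathcal H_s(u,z)$ on $Z_u$, and $\alpha_z=0$ outside these sets. This defines a linear map $\Psi:Y\mapsto\alpha$ of norm at most $\gamma/p_s(\ell)$.

In $\Phi_{S,T}(\alpha)[u,v]$, the nodes of $Z_u$ contribute exactly $Y[u,v]$. All other nodes together contribute at most $4\ell\eta\gamma=\frac12$ in modulus. So $\|\Phi_{S,T}\Psi-I\|\le\frac12$, and $\Psi(\Phi_{S,T}\Psi)^{-1}$ is a right inverse of norm at most $64\ell^2\gamma^2$.

Lemma 3.2 now gives width at most $15cn/b$ and gain $n^{O(1)}(2b)^{O(b)}$. Take $b=\lceil15\rho\rceil$, which satisfies $b\le16\rho\le\sqrt n$. ∎

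### B.6 The lower bound on paths: proof of Theorem 5.3(2)

We begin with a far-field estimate in the spirit of Greengard & Strain (1991). It must hold for the discrete kernel, uniformly in time.

**Lemma B.3.** *Let $I$ be an interval of the path at distance $D\ge2$ from a node $v$. For all $t>0$ and $r\ge1$, the function $h_t(\cdot,v)$ is uniformly within $(\sqrt2|I|/D)^r$ on $I$ of a polynomial of degree less than $r$.*

*Proof.* Let $\nabla$ be the forward difference. For $k\ge1$,
$$\nabla^rp_t(k)=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{i\xi}-1)^re^{ik\xi}e^{-t(1-\cos\xi)}\,d\xi.$$
The integrand is entire and $2\pi$-periodic, so we may move the contour to $\xi=x+i|x|$ with $|x|\le\pi$. On this contour $\operatorname{Re}\cos\xi=\cos x\cosh x\le1$ and $|e^{i\xi}-1|\le\sqrt2|x|$. Hence
$$|\nabla^rp_t(k)|\le\frac{\sqrt2}\pi\int_0^\infty(\sqrt2x)^re^{-kx}\,dx\le\frac{2^{r/2}r!}{2k^{r+1}}.$$
The points $\pm v+2jN$ in (7) form two progressions of step $2N$, and all lie at distance at least $D$ from $I$. Using the symmetry of $p_t$, every $r$-th difference of $h_t(\cdot,v)$ inside $I$ has modulus at most
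$$2^{r/2}r!\sum_{j\ge0}(D+2jN)^{-r-1}\le2^{r/2}r!\,D^{-r}.$$
Interpolate at the first $r$ nodes of $I$, or at all nodes if $|I|\le r$. By repeated summation, the error is at most $|I|^r/r!$ times the largest $r$-th difference. ∎

Now assume the hypothesis of part 2, with $\varepsilon\le\frac12$.

**The term $\log n$.** Take $M[N,0]=I_c$, with all other blocks zero. By (2), $\frac12\le\Lambda\mathcal H_{s+t}(N,0)$. By (7) and unimodality,
$$\mathcal H_{s+t}(N,0)=\sum_{j\text{ odd}}p_{s+t}(jN)\le1/N.$$
Thus $\Lambda\ge N/2$.

The range of $w$ forces $n\ge256\rho^2\ge256$. So $K=\log(\Lambda n^3)$ satisfies $K\le5\log\Lambda$. It remains to find absolute constants $\theta\in(0,1)$ and $\rho_0$ for which
$$K\le\theta\rho\log\rho,\qquad\rho\ge\rho_0\tag{9}$$
is impossible. Assume (9). We fix $\theta$ at the end, and take $\rho_0$ large in terms of $\theta$ and $\varepsilon$.

**Setting up.** Let $V_1$ be the first $\lfloor n/3\rfloor$ nodes and $V_2$ the last $\lfloor n/3\rfloor$. Absorb the degrees into the matrices of (2), so that
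$$F[u,v]=\sum_zh_s(u,z)h_t(z,v)\,Q_uC_zP_v,\qquad\|Q_u\|\|C_z\|\|P_v\|\le4\Lambda.$$
Changing each product of kernels by $O(e^{-K})$ changes $F[V_2,V_1]$ by $O(\Lambda n^2e^{-K})=O(1/n)$ in operator norm. This is at most $\varepsilon$ when $\rho_0$ is large. We show that, after such a change, the block depends polynomially on few variables. Put
$$\ell=\lceil n/\sqrt\rho\,\rceil,\qquad\tau=\ell^2/(4K).$$

**Both times are at least $\tau$.** Put $m=\lceil2K\sqrt\rho\,\rceil$. Since $\lambda_k\ge2k^2/N^2$, we have $\tau\lambda_k\ge K$ for $k>m$. Deleting these terms from (6) changes each kernel by at most $e^{-K}$.

By the product formula for cosines, the truncated network depends on the $C_z$ only through the matrices
$$\widehat C_j=\sum_z\cos(j\vartheta_z)\,C_z,\qquad0\le j\le2m.$$
Its entries are polynomials of degree at most five in the entries of $P_v,Q_u,\widehat C_j$ and the numbers $e^{-t\lambda_k},e^{-s\lambda_k}$ with $k\le m$. The number of variables is at most
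$$2ncw+(2m+1)w^2+2(m+1)=O(\rho^{-1/2}\log\rho)\,(cn)^2.$$

**The time $s$ is less than $\tau$.** Put $y=2K/\ell$. By (9) and $n\ge256\rho^2$, we have $y\le1$, so $\cosh y-1\le y^2$. The exponential Markov inequality gives
$$\sum_{|k|\ge\ell}p_s(k)\le2e^{s(\cosh y-1)-y\ell}\le2e^{-K}.$$
Cut $V_2$ into $O(\sqrt\rho)$ intervals $I$ with at most $\ell$ nodes each. Let $I^+$ be the set of nodes within distance $\ell$ of $I$. For $u\in I$, the tail bound lets us discard all $z\notin I^+$.

For large $\rho$, the interval $I^+$ is at distance at least $n/4$ from $V_1$, and $\sqrt2|I^+|/(n/4)\le\rho^{-1/4}$. Apply Lemma B.3 with $r=\lceil4K/\log\rho\rceil\le4\theta\rho+1$. For $v\in V_1$, it replaces $h_t(z,v)$ on $I^+$ by a polynomial $\sum_{j<r}g_{I,j,v}z^j$, with error at most $e^{-K}$. The block for $u\in I$ and $v\in V_1$ becomes
$$\sum_{j<r}g_{I,j,v}\,Y_{u,j}P_v,\qquad Y_{u,j}=\sum_{z\in I^+}h_s(u,z)\,z^j\,Q_uC_z\in\mathbb R^{c\times w}.$$
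This is cubic in the $g_{I,j,v}$ and the entries of $Y_{u,j}$ and $P_v$. The number of these variables is at most
$$(r+1)ncw+O(\sqrt\rho\,rn)\le\big(4\theta+O(\rho^{-1/2})\big)(cn)^2.$$

**The time $t$ is less than $\tau$.** The kernels $h$ are symmetric, so the previous argument applies to $F^T$, with $V_1$ and $V_2$ exchanged.

**Counting sign patterns.** We finish with the counting method of Alon, Frankl & Rödl (1985). Put $q=c\lfloor n/3\rfloor$, so that $q^2\ge(cn)^2/10$. We have shown that the block $F[V_2,V_1]$ of every admissible network is within $\varepsilon$ of the image of one of three polynomial maps. These maps depend only on $n,c,w,K$. They have degree at most five and at most $5\theta(cn)^2\le50\theta q^2$ variables.

Warren's theorem (Warren, 1968; in this form, Alon, 1995) states that $q^2$ real polynomials of degree at most five in $\nu\le q^2$ variables take at most $(40eq^2/\nu)^\nu$ sign patterns in $\{-,0,+\}^{q^2}$. Fix $\theta\le1/50$ so small that this is at most $2^{q^2/4}$ whenever $\nu\le50\theta q^2$.

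There is an absolute constant $C_0\ge1$ such that at least half of the matrices $\Sigma\in\{\pm1\}^{q\times q}$ satisfy $\|\Sigma\|\le C_0\sqrt q$ (Vershynin, 2018, Theorem 4.4.5). Set $\varepsilon=1/(20C_0)$. For each such $\Sigma$, take the target with $M[V_2,V_1]=\Sigma/(C_0\sqrt q)$ and zeros elsewhere.

Some matrix in one of the three images is within $2\varepsilon$ of this block in operator norm. Their squared Frobenius distance is then at most $4\varepsilon^2q$. Each disagreement in sign contributes at least $1/(C_0^2q)$ to it, so there are at most $q^2/100$ disagreements. A given sign pattern is this close to at most
$$\sum_{j\le q^2/100}\binom{q^2}j\le2^{q^2/4}$$
sign matrices. Therefore $2^{q^2-1}\le3\cdot2^{q^2/2}$, which is false since $q\ge85$. This rules out (9) and completes the proof. ∎
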